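# A Short Analysis of an $O(\sqrt nL)$-Iteration Combined Phase I-Phase II Potential Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye stated that the combined Phase I-Phase II method of Anstreicher and Todd can be modified to solve a linear program, or find it infeasible, in $O(\sqrt nL)$ iterations. He assumed an interior Phase I starting point with potential $O(\sqrt nL)$ and lower bounds on the two objectives. We give a short, self-contained proof of this statement under the same assumptions. Our modification differs from his, which can stall, as a four-variable example shows. It has one search direction and one closed-form dual update, and a single potential function falls by a constant at every iteration.

**Key words:** Linear programming, infeasible start, Phase I and Phase II, potential reduction.

**Abbreviated title:** A short Phase I-Phase II analysis

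## 1. Introduction

A combined Phase I-Phase II method for linear programming (LP) starts at a positive but infeasible point. It works toward feasibility and optimality together, with no big $\mathcal M$ penalty and without merging the primal and dual into a larger problem. Projective methods of this kind were given by de Ghellinck and Vial [3] and Anstreicher [1], and affine potential reduction methods by Anstreicher [2] and Todd [12]. Their iteration bound is $O(nL)$, for $n$ variables and input length $L$. Freund [4,5] studied methods that keep the excess objective value below a fixed multiple of the infeasibility.

The standard way to obtain $O(\sqrt nL)$ iterations without a big $\mathcal M$ is the homogeneous self-dual model of Ye, Todd and Mizuno [17]. That proof combines an embedding of the primal and dual, the analysis of a feasible-start algorithm, and convergence to a strictly complementary solution (Güler and Ye [6]). Other primal-dual infeasible-start methods with bounds of this order, each under its own hypotheses, are described by Nesterov et al. [8], Karimi and Tunçel [7], and Yang [14].

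The main theorem of Ye [16] asserts that a modification of the Anstreicher-Todd method also attains $O(\sqrt nL)$. That modification uses three procedures and an auxiliary optimization problem. It can fail to complete an iteration (see Section 4), so a proof of the theorem must also change the algorithm.

We supply such an algorithm and proof. We keep Ye's assumptions: a starting point with Phase I potential $O(\sqrt nL)$, lower bounds on both objectives, and starting values of the usual size. Within $O(\sqrt nL)$ iterations the algorithm either

1. determines that the LP problem is infeasible, or
2. returns a primal-dual pair that is feasible and optimal to within $2^{-L}$.

The remaining outcome allowed in [16], an infeasible dual, cannot occur under these assumptions.

Most ingredients are known. The choice between a primal step and a dual update, made by the length of a projected gradient, is from Ye [15]. The centrality measure is that of Tanabe [11] and Todd and Ye [13]. The fixed balancing constraint with a rising lower bound is Freund's [4], and extra weight on an objective slack goes back to Renegar [9].

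What we add is the potential function (2.5), whose design was guided by [17]. It falls whichever of the two lower bounds a dual update improves. The analysis thus reduces to two elementary lemmas, and we quote only LP duality and the determinant bounds on basic solutions.

## 2. The Combined Linear Program and Its Potential Function

The *primary* (Phase I) problem is

$$\text{(LP1)}\qquad \text{minimize } c_1^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A\in R^{m\times n}$ and $c_1^Tx\ge0$ on the feasible set. The *secondary* problem, which is the one to be solved, and its dual are

$$\text{(LP2)}\qquad \text{minimize } c_2^Tx\quad\text{subject to } Ax=b,\ c_1^Tx=0,\ x\ge0,$$

$$\text{(LD2)}\qquad \text{maximize } b^Ty\quad\text{subject to } c_2-A^Ty-\lambda c_1\ge0 .$$

Their common optimal value, when it exists, is $z_2^*$. We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and

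$$\phi(x,s)=(n+\sqrt n)\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j).$$

The assumptions of [16] are as follows.

**(A1)** We know a point $x^0>0$ with $Ax^0=b$ and a number $z_1^0$. For some $y^0$, which we need not know,

$$b^Ty^0=z_1^0,\qquad s^0=c_1-A^Ty^0>0,\qquad \phi(x^0,s^0)\le O(\sqrt nL).$$

**(A2)** We know a number $z_2^0$ such that $z_2^0<z_2^*$ if (LP2) and (LD2) are both feasible.

We take $z_1^0\le0$, since otherwise (LP2) is infeasible at once. As in the estimates of [16], the starting point is infeasible for (LP2) and of the usual size:

$$c_1^Tx^0\ge2^{-O(L)},\qquad c_2^Tx^0-z_2^0\le2^{O(L)}. \tag{2.1}$$

This is automatic if $c_1^Tx^0\ne0$ and the starting values have length $O(L)$. The case $c_1^Tx^0=0$ is treated in Section 4.

Since $c_2+\theta s^0>0$ for large $\theta$, the point $(\theta y^0,-\theta)$ is then feasible for (LD2). Thus (A1) implies that (LD2) is feasible.

Put

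$$\beta=\frac{2+\max\{0,\ c_2^Tx^0-z_2^0\}}{c_1^Tx^0},\qquad c=c_2-\beta c_1 .$$

The algorithm keeps a lower bound $z$ for (LP2) and maintains the balancing constraint $c^Tx<z$, that is,

$$c_2^Tx-z<\beta\,c_1^Tx. \tag{2.2}$$

Let $\mu$ be a multiplier for this constraint. Call $(x,y,\mu,z)$ *admissible* if

$$Ax=b,\qquad x>0,\qquad w:=z-c^Tx>0,$$

$$\mu\ge0,\qquad s:=c_1+\mu c-A^Ty>0,\qquad b^Ty\le\mu z .$$

The duality gaps without and with the balancing constraint are

$$G=x^Ts=(c_1+\mu c)^Tx-b^Ty,\qquad \Delta=G+\mu w=c_1^Tx+\mu z-b^Ty. \tag{2.3}$$

At an admissible point $\Delta\ge G>0$ and $\Delta\ge c_1^Tx$, so

$$R:=\frac{\Delta^3}{Gw}\ge\frac{(c_1^Tx)^2}{w}. \tag{2.4}$$

With $\gamma=\sqrt n/20$, our potential function is

$$\Phi=\psi(x,s)+\gamma\ln R,\qquad\text{where}\quad \psi(x,s)=n\ln\frac{x^Ts}{n}-\sum_{j=1}^n\ln(x_js_j). \tag{2.5}$$

The arithmetic-geometric mean inequality gives $\psi\ge0$. By (2.4), driving $\Phi$ down therefore makes $c_1^Tx$ small or $w$ large. These will be the two outcomes.

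We start from

$$(x,y,\mu,z)=(x^0,\ y^0,\ 0,\ z_2^0-1).$$

This point is admissible, with $w\ge1$ and $\Delta=G\ge c_1^Tx^0$. By (A1) and (2.1), its potential satisfies

$$\Phi^0\le\psi(x^0,s^0)+2\gamma\ln G\le\phi(x^0,s^0)-0.9\sqrt n\,\ln G\le O(\sqrt nL). \tag{2.6}$$

An iteration uses the current $y$ only through the number $b^Ty$ in (2.3), so $y^0$ and $s^0$ are never needed.

## 3. The Modified Phase I-Phase II Method

Let $(x,y,\mu,z)$ be admissible. For fixed $(y,\mu,z)$, the quantities $G,\Delta,w$ are affine in $x$, and up to a constant $\Phi$ equals

$$(n-\gamma)\ln G+3\gamma\ln\Delta-\gamma\ln w-\sum_{j=1}^n\ln x_j. \tag{3.1}$$

Using (2.3) and $\mu w=\Delta-G$, the gradient of (3.1), scaled by $X$, is

$$g=X\Big(\frac{\rho}{\Delta}\,c_1+\frac{\rho-n-\gamma}{w}\,c\Big)-e,\qquad\text{where}\quad \rho=(n-\gamma)\frac{\Delta}{G}+3\gamma\ \ge\ n+2\gamma. \tag{3.2}$$

Let $P$ be the orthogonal projection onto the null space of $AX$. Compute

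$$a=\frac{\sqrt n}{w}Xc,\qquad r=\frac{a^TPg}{1+a^TPa},\qquad d=P(g-ra)=g-ra-XA^Tu, \tag{3.3}$$

where $u$ is the multiplier vector of the projection. This takes one factorization of $AX^2A^T$. Put $\delta=(\|d\|^2+r^2)^{1/2}$. The definition of $r$ gives $a^Td=r$, and hence

$$g^Td=(g-ra)^Td+r\,a^Td=\delta^2. \tag{3.4}$$

Fix $\varepsilon=1/400$. Each iteration performs one of two procedures, according to whether $\delta\ge\varepsilon$. A superscript $+$ marks the new values. Both lemmas below use the elementary inequalities

$$\ln(1+h)\le h\quad(h>-1),\qquad \ln(1+h)\ge h-h^2\quad(|h|\le1/2). \tag{3.5}$$

**Procedure 1: Primal Step.** If $\delta\ge\varepsilon$, keep $(y,\mu,z)$ and set

$$x^+=X(e-\alpha d),\qquad \alpha=\frac{\varepsilon}{2\delta}.$$

**Lemma 3.1.** Procedure 1 gives an admissible point with $\Phi^+\le\Phi-\varepsilon^2/4$.

*Proof.* We have $Ax^+=b$, $x_j^+=x_j(1-\alpha d_j)$ and $w^+=w(1+\alpha r/\sqrt n)$. Since $|\alpha d_j|$ and $|\alpha r|$ are at most $\varepsilon/2$, the new point is admissible. In (3.1), apply the first inequality of (3.5) to $G^+/G$ and $\Delta^+/\Delta$, and the second to $w^+/w$ and each $x_j^+/x_j$. The linear terms add up to $-\alpha g^Td$, so by (3.4)

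$$\Phi^+-\Phi\le-\alpha\delta^2+\alpha^2\Big(\|d\|^2+\frac{\gamma}{n}r^2\Big)\le-\frac{\varepsilon\delta}{2}+\frac{\varepsilon^2}{4}\le-\frac{\varepsilon^2}{4}.\qquad\square$$

**Procedure 2: Dual Update.** If $\delta<\varepsilon$, keep $x$, let $p=\rho-n-\gamma-\sqrt n\,r$, and set

$$y^+=\frac{\Delta}{\rho}\,u,\qquad \mu^+=\frac{\Delta}{\rho}\cdot\frac pw,\qquad z^+=\max\Big\{z,\ \frac{b^Ty^+}{\mu^+}\Big\}.$$

If $z^+>z$, record $(\bar y,\bar\lambda)=(y^+/\mu^+,\ \beta-1/\mu^+)$.

**Lemma 3.2.** Procedure 2 gives an admissible point with $\Phi^+\le\Phi-4\varepsilon^2$. If $z^+>z$, then $(\bar y,\bar\lambda)$ is interior feasible for (LD2) and $b^T\bar y=z^+$.

*Proof.* Let $N=n+e^Td$. Both $|e^Td|$ and $\sqrt n\,|r|$ are less than $\sqrt n\,\varepsilon=\gamma/20$. Together with $\rho\ge n+2\gamma$, this gives

$$p>0,\qquad n-0.1\gamma\le N\le2n,\qquad N+p\le\rho-0.9\gamma. \tag{3.6}$$

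Thus $\mu^+>0$. By (3.2) and (3.3),

$$Xs^+=\frac{\Delta}{\rho}(e+d)>0. \tag{3.7}$$

The choice of $z^+$ gives $w^+\ge w$ and $b^Ty^+\le\mu^+z^+$, so the new point is admissible. The claim about (LD2) follows from $c_2-A^T\bar y-\bar\lambda c_1=s^+/\mu^+$.

By (3.7) and (3.5), the first term of $\Phi$ becomes

$$\psi(x,s^+)=n\ln\Big(1+\frac{e^Td}{n}\Big)-\sum_{j=1}^n\ln(1+d_j)\le\|d\|^2<\varepsilon^2 .$$

Since $\psi(x,s)\ge0$, it remains to show that $\gamma\ln(R^+/R)\le-5\varepsilon^2$.

Let $q=pw^+/w\ge p$. From (3.2), (3.7) and (2.3),

$$G=\frac{n-\gamma}{\rho-3\gamma}\,\Delta,\qquad G^+=\frac N\rho\,\Delta,\qquad \Delta^+=\frac{N+q}{\rho}\,\Delta .$$

If $z^+=z$ then $q=p$, and otherwise $\Delta^+=c_1^Tx\le\Delta$. In both cases $N+q\le\rho$. Applying the first inequality of (3.5) four times,

$$
\begin{aligned}
\ln\frac{R^+}{R}&=3\ln\frac{N+q}{\rho}+\ln\frac pq+\ln\frac{n-\gamma}{N}+\ln\frac{\rho}{\rho-3\gamma}\\
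&\le-3\,\frac{\rho-N-q}{\rho}-\frac{q-p}{q}-\frac{N-n+\gamma}{N}+\frac{3\gamma}{\rho-3\gamma}.
\end{aligned}
$$

The numerators $\rho-N-q$ and $q-p$ are nonnegative. By (3.6) their sum is at least $0.9\gamma$, and so is $N-n+\gamma$. As $q\le\rho-N$, the first three terms total at most $-0.9\gamma S$, where

$$S=\min\Big\{\frac3\rho,\ \frac1{\rho-N}\Big\}+\frac1N .$$

We have $S\ge4/\rho$, because $1/N\ge1/\rho$ and $1/(\rho-N)+1/N\ge4/\rho$. Since $\rho\ge n+2\gamma\ge22\gamma$, the fourth term is at most $3.5\gamma/\rho\le0.875\gamma S$. Finally $S\ge1/N\ge1/(2n)$, so

$$\gamma\ln\frac{R^+}{R}\le-\frac{\gamma^2S}{40}\le-\frac{\gamma^2}{80n}=-5\varepsilon^2.\qquad\square$$

For the stopping rule we use the standard consequence of Cramer's rule [10, Chapter 10]. A feasible linear program of length $L$ has a feasible solution, optimal if an optimum exists, whose entries and objective value have numerators and denominators of magnitude $2^{O(L)}$. By (2.1) and the feasibility of (LD2), we can therefore fix in advance a number $K=2^{O(L)}$, with $K\ge\max\{1,\beta\}$, such that:

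(a) (LD2) has a feasible point $(\hat y,\hat\lambda)$ with $|b^T\hat y|\le K$ and $|\hat\lambda|\le K$, and this point is optimal if (LP2) is feasible;

(b) the optimal value of (LP1) is either zero or at least $1/K$.

**Stopping rule.** Let $\tau=2^{-L}/(2K)$. Before each iteration, if $z>K$, declare (LP2) infeasible. If $c_1^Tx\le\tau$, return $x$ and the last recorded $(\bar y,\bar\lambda)$.

The number $K$ appears only in this rule and has no effect on the iterates.

**Theorem.** Assume (A1) and (A2), with starting values as in (2.1). Then (LD2) is feasible, and the algorithm stops within $O(\sqrt nL)$ iterations. Either it correctly declares (LP2) infeasible, or (LP2) is feasible and the algorithm returns a point $x>0$ with $Ax=b$ and a feasible point $(\bar y,\bar\lambda)$ of (LD2) such that

$$0\le c_1^Tx<2^{-L},\qquad |c_2^Tx-z_2^*|<2^{-L},\qquad 0\le z_2^*-b^T\bar y<2^{-L}.$$

*Proof.* Feasibility of (LD2) was shown in Section 2. Write $t=c_1^Tx$. Multiplying $c_2-A^T\hat y-\hat\lambda c_1\ge0$ by any iterate $x$ gives

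$$c_2^Tx\ge b^T\hat y-Kt. \tag{3.8}$$

While the algorithm continues, $z\le K$ and $t>\tau$. Then $w=z-c_2^Tx+\beta t\le2K(1+t)$ by (3.8), and (2.4) gives

$$\Phi\ge\gamma\ln\frac{t^2}{2K(1+t)}\ge\gamma\ln\frac{\tau^2}{4K}\ge-O(\sqrt nL).$$

By (2.6) and the two lemmas, the algorithm stops within $O(\sqrt nL)$ iterations.

If (LP2) is feasible, then $z\le z_2^*\le K$ throughout, by (A2), Lemma 3.2 and (a). A declaration of infeasibility is therefore correct.

Suppose instead that the algorithm stops with $t\le\tau$. Then (LP2) is feasible by (b), and $b^T\hat y=z_2^*$. From (3.8) and (2.2),

$$z_2^*-Kt\le c_2^Tx<z+Kt\le z_2^*+Kt .$$

Hence $|c_2^Tx-z_2^*|\le Kt<2^{-L}$ and $0\le z_2^*-z<2Kt\le2^{-L}$. The initial value of $z$ was below $z_2^*-1$, so $z$ has been raised at least once. The last recorded pair is thus feasible for (LD2) with $b^T\bar y=z$. $\square$

## 4. Further Remarks

We first show why the procedures of [16] had to be changed. They use the vectors

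$$d_1=P\Big(\frac{n+\sqrt n}{c_1^Tx-z_1}Xc_1-e\Big),\qquad v=X\big((c_1^Tx)\,c_2-\Delta_2c_1\big),$$

where $z_1,z_2$ are the current lower bounds and $\Delta_2=c_2^Tx-z_2$. The bound $z_1$ is updated only if $\|d_1\|\le1/2$. The search direction $d(\Delta_2)$ is the projection of $d_1$ onto $\{d: AXd=0,\ v^Td\ge0\}$, and a step requires $\|d(\Delta_2)\|\ge1/2$. When this fails, $z_2$ is to be raised to a valid bound for which it holds.

Consider the instance

$$A=(0,0,1,1),\quad b=2,\quad c_1=(1,1,0,0)^T,\quad c_2=(0,1,0,0)^T,$$

with $x^0=(3,1,1,1)^T$, $z_1^0=-8$ and $z_2^0=-1$. Here $s^0=(1,1,4,4)^T$ and $z_2^*=0$, so (A1) and (A2) hold. We find $d_1=(\tfrac12,-\tfrac12,0,0)^T$, so $z_1$ is not updated. The valid bounds $z_2\in[-1,0]$ correspond to $\Delta_2\in[1,2]$. For all of them $v=(-3\Delta_2,\ 4-\Delta_2,\ 0,\ 0)^T$ satisfies $v^Td_1<0$, and

$$\|d(\Delta_2)\|=\frac{2(\Delta_2-1)}{\sqrt{9\Delta_2^2+(4-\Delta_2)^2}}\le\frac13 .$$

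No valid bound permits a step, and at $z_2=z_2^*$ the direction is zero. The gap lies in the proof of Lemma 3.3 of [16]. The term $A^Ty^{k+1}$ in its equation (13) is counted when that equation is summed, but is omitted when dual feasibility is deduced from it.

Two features of our iterates differ from those described in [16]. The ratio $(c_2^Tx-z)/c_1^Tx$ stays below $\beta$ but need not decrease at every step. Infeasibility is recognized when the secondary bound exceeds every possible optimal value, rather than when the primary bound becomes positive. Neither feature enters the statement of the theorem in [16].

If $c_1^Tx^0=0$ and the starting values have length $O(L)$, append a variable with a zero column in $A$, primary cost $1$, secondary cost $0$, and starting value $(x^0)^Ts^0/n$. This variable vanishes in (LP2), and $\psi(x^0,s^0)$ is unchanged. The enlarged problem satisfies (A1), (A2) and (2.1), so the theorem applies.

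Finally, our constants were chosen to cover every $n\ge1$. The two lemmas require only $\varepsilon\le1/2$ and $\gamma=20\varepsilon\sqrt n\le n/20$, so for large $n$ one may take $\varepsilon=1/2$ and reduce $\Phi$ by $1/16$ per iteration. Since (3.1) is computable, a line search may also be added to Procedure 1.

## References

[1] K. M. Anstreicher, "A combined phase I-phase II projective algorithm for linear programming," *Mathematical Programming* **43** (1989) 209-223.

[2] K. M. Anstreicher, "A combined phase I-phase II scaled potential algorithm for linear programming," *Mathematical Programming* **52** (1991) 429-439.

[3] G. de Ghellinck and J.-P. Vial, "A polynomial Newton method for linear programming," *Algorithmica* **1** (1986) 425-453.

[4] R. M. Freund, "A potential reduction algorithm with user-specified phase I-phase II balance for solving a linear program from an infeasible warm start," *SIAM Journal on Optimization* **5** (1995) 247-268.

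[5] R. M. Freund, "Following a 'balanced' trajectory from an infeasible point to an optimal linear programming solution with a polynomial-time algorithm," *Mathematics of Operations Research* **21** (1996) 839-859.

[6] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* **60** (1993) 215-228.

[7] M. Karimi and L. Tunçel, "Status determination by interior-point methods for convex optimization problems in domain-driven form," arXiv:1901.07084 (2019).

[8] Yu. Nesterov, M. J. Todd and Y. Ye, "Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems," *Mathematical Programming* **84** (1999) 227-267.

[9] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* **40** (1988) 59-93.

[10] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

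[11] K. Tanabe, "Centered Newton method for mathematical programming," in: M. Iri and K. Yajima, eds., *System Modelling and Optimization* (Springer-Verlag, Berlin, 1988) 197-206.

[12] M. J. Todd, "Combining phase I and phase II in a potential reduction algorithm for linear programming," *Mathematical Programming* **59** (1993) 133-150.

[13] M. J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research* **15** (1990) 508-529.

[14] Y. Yang, "Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming," *Numerical Algorithms* **79** (2018) 957-992.

[15] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Mathematical Programming* **50** (1991) 239-258.

[16] Y. Ye, "An $O(\sqrt nL)$-iteration combined Phase I-Phase II potential reduction algorithm for linear programming," manuscript, Department of Management Sciences, The University of Iowa (Iowa City, IA, 1990; revised 1992).

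[17] Y. Ye, M. J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* **19** (1994) 53-67.
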